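# Horizon-Free Reinforcement Learning without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of a long horizon $H$ when the learner's function class contains the optimal value function, but need not describe the transitions or be closed under Bellman backups. With $K$ episodes and total reward at most $1$ per episode, we prove the following, where $\widetilde O$ hides only logarithmic factors.

- For time-homogeneous MDPs in which $Q^*$ and $V^*$ are linear in $d$ known features, the regret is $\widetilde O(d^{1.5}\sqrt K)$. If all steps share one parameter, it is $\widetilde O(d\sqrt K)$, which is minimax optimal. Earlier guarantees for linear $Q^*/V^*$ are polynomial in $H$.
- For any class whose Bellman residuals span an *unknown* $d$-dimensional space, the regret is $\widetilde O(d\sqrt K+d^{3.5})$.
- Low $Q$-type Bellman rank is *not* enough for such a bound. When the rank, pooled over steps, and the log-size of the class are polylogarithmic in $H$, the minimax regret is $\widetilde\Theta(\min\{K,\sqrt K+H\})$.

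The main tools are a potential lemma for traces of matrices and a lemma showing that clipping trajectories nearly preserves low rank.

## 1 Introduction

Jiang and Agarwal (2018) asked whether reinforcement learning (RL) needs a number of episodes polynomial in the horizon $H$ once the total reward is normalized to $1$. For time-homogeneous tabular MDPs it does not (Wang et al., 2020; Zhang et al., 2021a). Bounds that are polylogarithmic in $H$, called *horizon-free*, are also known for linear mixture MDPs, linear MDPs and certain general model classes.

Each of these results assumes a model of the transitions, or closure of the function class under Bellman backups. Much of the theory of generalization in RL assumes neither. A basic example is the linear $Q^*/V^*$ model of Du et al. (2021), which asks only that the two optimal value functions be linear in known features. It includes state aggregations that preserve $Q^*$, and it allows very complicated dynamics. Its known guarantees are polynomial in $H$, even when the MDP is time-homogeneous.

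> **Is linearity of the optimal value functions enough for $\mathrm{poly}(d,\log H)\sqrt K$ regret?**

For nonlinear classes, the standard substitute for Bellman completeness is low Bellman rank (Jiang et al., 2017). A separate factorization at each step hides $H$ times as many dimensions, so the meaningful case is a rank that stays small over all steps together.

> **Does low Bellman rank allow horizon-free learning? If not, which low-rank condition does?**

### 1.1 Our Contributions

**Linear $Q^*/V^*$.** The answer to the first question is yes. Theorem 3 gives regret $\widetilde O(d^{1.5}\sqrt K)$ in time-homogeneous MDPs, although every step has its own unknown parameters. With a shared parameter, it gives the optimal rate $\widetilde O(d\sqrt K)$. Initial states may be adversarial. To our knowledge, these are the first $\mathrm{poly}(d,\log H)\sqrt K$ bounds for stochastic MDPs that assume only realizability of optimal values.

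**General function classes.** Low $Q$-type Bellman rank does not allow horizon-free learning. Theorem 5 gives time-homogeneous MDPs with two actions, rank $O(\log H)$ and fewer than $2H$ hypotheses that force regret $\Omega(\min\{K,H/\log H\})$. Theorem 4 shows that this additive cost is tight in $H$ up to logarithms. It also shows that the cost disappears if the residuals have low rank *before* they are averaged over a policy.

### 1.2 Main Difficulties and Technical Innovations

**Limitations of existing approaches.** Horizon-free analyses usually fit a model or a Bellman backup. Here neither lies in a known class. Algorithms that avoid completeness test average Bellman errors instead. They work step by step, so they require accuracy $\epsilon/H$ at each step and maintain $H$ potentials. Summing the errors along a trajectory is not an immediate remedy. For a wrong hypothesis the sum can be of order $H$, and with step-dependent parameters it has order $dH$ unknowns.

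**A potential lemma for traces.** We pool the residuals of many steps, weighting each by the parameter vector that the algorithm used there. This gives one matrix per episode, whose trace measures the excess of predicted over observed reward. The following deterministic lemma controls these traces. A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[K]$ with integers $i,j\ge0$.

**Lemma 1 (Trace Potential Lemma).** *Let $K=2^{L-1}$, $\lambda\ge1$ and $M_1\succ0$. Let $X_1,\dots,X_K\in\mathbb R^{D\times D}$ satisfy $\operatorname{tr}X_k\le1$. For dyadic $I$, put $A_I=M_{\min I}^{1/2}\sum_{k\in I}X_k$, where*

$$
M_k'=M_k+\frac1\lambda\sum_{I:\max I=k}A_I^\top A_I,\qquad
M_{k+1}=M_k'+\mathbb I\{\det M_k'>e\det M_k\}\,\frac D\lambda A_{\{k\}}^\top A_{\{k\}}. \tag{1}
$$

*If $\Gamma\ge\max\{D,\log(\det M_{K+1}/\det M_1)\}$, then*

$$\sum_{k=1}^K\operatorname{tr}X_k\le3\Gamma\sqrt{\lambda L}.$$

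Restarting the analysis whenever the determinant doubles would lose a factor $\sqrt D$. Our proof avoids this by distributing the identity matrix over the dyadic tree.

**Clipping that preserves rank.** For general classes, we discard any hypothesis that assigns a large total suboptimality to an observed trajectory. Only clipped expectations can then be estimated at a horizon-free rate, and clipping destroys linearity. Lemma 6 restores it with a single stopping time that imitates clipping for all surviving hypotheses at once.

## 2 Related Work

**Horizon-free RL.** For tabular MDPs, see Wang et al. (2020), Zhang et al. (2021a) and Zhou et al. (2026). Linear mixture MDPs were treated by Zhang et al. (2021b), Kim et al. (2022) and Zhou and Gu (2022). Huang et al. (2024) and Wang et al. (2025) consider general model classes, and Chen et al. (2022) consider linear shortest path problems.

The closest horizon-free result is the $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$ bound of Zhang et al. (2024) for linear MDPs, a model incomparable with linear $Q^*/V^*$. We use their bound on the variation of $V_h^*$ in $h$, reproved as Lemma 11, and their division of the horizon into doubling blocks.

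**RL under realizability.** In deterministic systems, realizability and small eluder dimension suffice (Wen and Van Roy, 2013). In stochastic systems, linearity of $Q^*$ alone does not (Weisz et al., 2021). Optimistic elimination by average Bellman errors is due to Jiang et al. (2017), and was extended by Du et al. (2021) and Jin et al. (2021). Dong et al. (2020) obtained $\sqrt K$ regret by also monitoring the policy in use. Algorithm 2 follows this outline.

Liu et al. (2025a) obtained $\sqrt K$ regret for linear $Q^*/V^*$, and Liu et al. (2025b) obtained $K^{2/3}$ regret for on-policy bilinear classes. All these upper bounds for stochastic systems are polynomial in $H$.

**Confidence sets from tests.** Weighting residuals by predictable vectors is the instrumental variable method (Bradtke and Barto, 1996). Zhang et al. (2021b) define confidence sets by residual tests with clipped weights, and analyze them with a potential lemma that tolerates clipping. Our sets are also defined by tests. Their lemma concerns observed regressors, whereas the conditional means of our residuals depend on unobserved features.

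## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf I$ for the identity matrix, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The symbol $\widetilde O$ hides factors polylogarithmic in $d,H,K,1/\delta$ and the norm bound $W$ below.

**Episodic MDPs.** The state and action spaces are finite, and their sizes do not enter our bounds. At step $h\in[H]$, the learner takes action $a_h$ in state $s_h$ and observes $(r_h,s_{h+1})\sim P_h(\cdot\mid s_h,a_h)$. The laws $P_h$ are unknown. The MDP is *time-homogeneous* if they are all equal. The value functions $V_h^\pi,V_h^*,Q_h^*$ are defined as usual and vanish at step $H+1$.

**Assumption 2 (Bounded total reward).** Rewards are nonnegative. From any step and state, under any policy, the remaining rewards sum to at most $1$ almost surely.

In particular, $r_h+V_{h+1}^*(s_{h+1})\in[0,1]$ almost surely. We write $R$ for the total reward of an episode. If episode $k$ starts at $s_1^k$ and uses policy $\pi^k$, the regret is

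$$\mathfrak R^K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Linear $Q^*/V^*$.** There are known features $\phi_h(s,a),\psi_h(s)\in\mathbb R^d$ of norm at most $1$ such that

$$Q_h^*(s,a)=\langle\phi_h(s,a),w_h^*\rangle,\qquad V_h^*(s)=\langle\psi_h(s),\theta_h^*\rangle.$$

The parameters have norm at most a known $W\ge1$, and $\psi_{H+1}=0$. We consider two models.

- *Homogeneous model.* The MDP is time-homogeneous, and the features do not depend on $h\in[H]$. The parameters may depend on $h$. We set $\theta_{H+1}^*=0$.
- *Shared model.* The MDP and the features may depend on $h$, but the parameters, including $\theta_{H+1}^*$, do not.

**General function classes.** Here the initial state $s_1$ is fixed. The learner knows a compact class $\mathcal F\ni Q^*$ of functions $g=(g_h)_{h\in[H]}$ with $g_h(s,a)\in[0,1]$. Let $V_h^g(s)=\max_ag_h(s,a)$, $V_{H+1}^g=0$ and $v_g=V_1^g(s_1)$. The policy $\pi_g$ is greedy for $g$, with ties broken toward the first action. Define the *gap* and the *Bellman residual* by

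$$\Delta_h^g(s,a)=V_h^g(s)-g_h(s,a),\qquad e_h^g(s,a)=g_h(s,a)-\mathbb E[r_h+V_{h+1}^g(s_{h+1})\mid s,a].$$

Along a trajectory we omit the argument $(s_h,a_h)$ and write $G_g=\sum_h\Delta_h^g\in[0,H]$. We use two notions of rank.

- The *residual rank* is the dimension of the span of the functions $(h,s,a)\mapsto e_h^g(s,a)$, $g\in\mathcal F$.
- The *pooled Bellman rank* is the rank of the matrix $\big(\mathbb E_{\pi_f}\sum_he_h^g\big)_{f,g\in\mathcal F}$.

The second is at most the first. The usual $Q$-type Bellman rank (Du et al., 2021) is the largest rank of the matrices $(\mathbb E_{\pi_f}e_h^g)_{f,g}$ over $h$.

Any class of hypotheses from the shared model has residual rank at most $2d+1$. In general, $g$ is the optimal $Q$-function for the reward $r+e^g$. Residual rank $d$ therefore means that $\mathcal F$ arises from an unknown $d$-dimensional family of reward perturbations.

## 4 Algorithm and Theory for Linear $Q^*/V^*$

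**Theorem 3.** *Let the initial states be chosen by an adaptive adversary. With probability at least $1-\delta$, Algorithm 1 has regret $\widetilde O(d^{1.5}\sqrt K)$ in the homogeneous model and $\widetilde O(d\sqrt K)$ in the shared model.*

Both models contain linear bandits with Bernoulli rewards, whose minimax regret is $\Omega(d\sqrt K)$ for $K\gtrsim d^2$ (Dani et al., 2008; Zhou et al., 2021). So the second bound is optimal up to logarithms, and the first is within a further factor $\sqrt d$. The proof is in Appendix C.

### 4.1 Main Algorithm

A *hypothesis* is a sequence of parameters $(w_h,\theta_h)$ that obeys the norm bound and the conventions of the model, and satisfies

$$\langle\psi_h(s),\theta_h\rangle=\max_a\langle\phi_h(s,a),w_h\rangle\in[0,1]\qquad\text{for all }h\in[H]\text{ and }s.$$

Let $D=2d+1$. We encode hypotheses and transitions as vectors in $\mathbb R^D$:

$$\xi_h=(w_h,\theta_{h+1},1),\qquad z_h^k=\big(\phi_h(s_h^k,a_h^k),\,-\psi_{h+1}(s_{h+1}^k),\,-r_h^k\big).$$

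Then $\langle z_h^k,\xi_h\rangle$ is the observed Bellman residual, $\|\xi_h\|^2\le3W^2$ and $\|z_h^k\|^2\le3$.

We divide $[H]$ into *blocks*. In the shared model there is one block, and we put $\kappa=1$. In the homogeneous model the blocks are the nonempty sets $\{h\in[H]:2^m\le H+1-h<2^{m+1}\}$ for $m\ge0$, and we put $\kappa=1+2d$. Rounding $K$ up, we assume $K=2^{L-1}$.

> **Algorithm 1: Optimism with Trace Tests**
>
> **Initialize:** $\iota=\log(12HK/\delta)$, $\Gamma=D\log(1+27W^2H^2K)$, $\lambda=26\kappa\iota^2(KL+D\Gamma)$, and $M_1^b=\mathbf I/(9W^2)$ for each block $b$.
>
> For $k=1,\dots,K$:
>
> 1. Let $\Theta_k$ be the set of hypotheses with $\xi_h^\top M_k^b\xi_h\le1$ for all blocks $b$ and all $h\in b$.
> 2. Observe $s_1^k$. Choose $(\xi_h^k)_h\in\Theta_k$ maximizing $\langle\psi_1(s_1^k),\theta_1\rangle$, and play its greedy policy. If $\Theta_k$ is empty, set all $\xi_h^k=0$ and act arbitrarily.
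> 3. For each block $b$, put $X_k^b=\sum_{h\in b}\xi_h^k(z_h^k)^\top$ and compute $M_{k+1}^b$ by (1).

### 4.2 Proof Sketch of Theorem 3

Fix a block $b$. The update (1) penalizes a candidate $\xi$ by the squared norms of the vectors

$$A_I\xi=\sum_{k\in I}\sum_{h\in b}\big(M_{\min I}^{1/2}\xi_h^k\big)\,\langle z_h^k,\xi\rangle. \tag{2}$$

The weights in parentheses are predictable and have norm at most $1$. For the true parameter of *any* step in the block, (2) is a martingale whose variance per episode is at most $\kappa$. The true hypothesis therefore stays in $\Theta_k$.

For the hypothesis in use, the residuals telescope to its predicted value minus the observed return. By optimism, the regret is at most $\sum_{b,k}\operatorname{tr}X_k^b$ plus a martingale term. Lemma 1 bounds this by $\widetilde O(d\sqrt\lambda)$.

## 5 Algorithm and Theory for General Function Classes

Let $N$ be the smallest size of a subset of $\mathcal F$ that covers $\mathcal F$ within $1/(2KH)$ in the supremum norm. For finite classes, $N\le|\mathcal F|$.

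> **Algorithm 2: Elimination with Clipped Gaps**
>
> **Input:** a rank bound $d\ge1$ and a parameter $\rho$.
>
> **Initialize:** $\mathcal F_1=\mathcal F$, $\iota=\log(9K^2/\delta)$, $\nu=\iota+\log N$, $B=2\iota+2$, $J=\lfloor d\log_2(1+32dK^3H^2)\rfloor+1$, $\gamma=1/(10\sqrt{2J})$, and
> $$\beta(n)=\gamma^{-1}\big(2B\sqrt{n\iota}+4B\nu/\gamma+\rho\nu\big).$$
>
> For phases $j=1,2,\dots$, until $K$ episodes have been played:
>
> 1. Choose $f_j\in\arg\max_{f\in\mathcal F_j}v_f$. If $\mathcal F_j$ is empty, act arbitrarily from now on.
> 2. Play $\pi_{f_j}$, obtaining trajectories $\tau_1,\tau_2,\dots$ with returns $R_1,R_2,\dots$. Stop at the first $n$ with $\sum_{k\le n}(v_{f_j}-R_k)\ge\beta(n)$.
> 3. Let $\mathcal F_{j+1}$ consist of those $g\in\mathcal F_j$ for which
> $$\max_{k\le n}G_g(\tau_k)\le B-2,\qquad\Big|\sum_{k\le n}\big(v_g-R_k-G_g(\tau_k)\big)\Big|\le B\sqrt{n\iota}. \tag{3}$$

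**Theorem 4.** *In each of the following cases, the bound holds for Algorithm 2 with probability at least $1-\delta$.*

*(a) If the residual rank is at most $d$ and $\rho=15Bd\lceil\log_2(2KH)\rceil$, then*
$$\mathfrak R^K=\widetilde O\big(d\sqrt K+d^{3.5}\big).$$

*(b) If the pooled Bellman rank is at most $d$ and $\rho=H$, then*
$$\mathfrak R^K=\widetilde O\big(d\sqrt K+(d^2+d^{1.5}H)\log(2N)\big).$$

The algorithm uses no features, and it needs only the total reward of each episode. The term linear in $H$ in part (b) cannot be removed.

**Theorem 5.** *Let $H\ge16$ and $m=\lceil\log_2H\rceil$. There are a class $\mathcal F$ of size $2^m$ and a family of time-homogeneous two-action MDPs with the following properties. Each MDP satisfies Assumption 2, has $Q^*\in\mathcal F$, and has both $Q$-type and pooled Bellman rank at most $m+1$. For every learner, some MDP in the family has*

$$\mathbb E\,\mathfrak R^K\ge\frac1{12}\min\Big\{K,\Big\lfloor\frac H{4m}\Big\rfloor\Big\}.$$

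Together with Theorem 4(b) and the $\Omega(\sqrt K)$ bound for two-armed bandits, this gives the minimax rate $\widetilde\Theta(\min\{K,\sqrt K+H\})$ stated in the abstract.

The hard instances owe their low rank to rare trajectories on which wrong hypotheses accumulate gaps of order $H$. The next lemma shows that under low residual rank, such trajectories can be clipped away without losing the structure. Let $\mathcal L$ be the span of the functions $g\mapsto e_h^g(s,a)$ on $\mathcal F$. Its dimension equals the residual rank.

**Lemma 6 (Clipping nearly preserves rank).** *Suppose $\dim\mathcal L\le d$. Fix a policy $\pi$, $B\ge1$ and $\eta\ge1/K$. There is $\ell\in\mathcal L$ with $|\ell|\le2H$ such that every $g\in\mathcal F$ with $\Pr_\pi(G_g>B)\le\eta$ satisfies*

$$\Big|\ell(g)-\mathbb E_\pi\big[v_g-R-\min\{G_g,B\}\big]\Big|\le15Bd\lceil\log_2(2KH)\rceil\,\eta.$$

Each completed phase thus supplies an element of $\mathcal L$ that is large at $f_j$ and small at every later hypothesis. This can happen only $\widetilde O(d)$ times. The proofs are in Appendix D.

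## 6 Discussions

Horizon-free learning requires neither a model nor Bellman completeness. Linear optimal values suffice, and so does low residual rank. Low rank of the averaged residuals leaves an additive cost of order $H$.

Our algorithms are not computationally efficient. For linear $Q^*/V^*$ in general, polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$ (Kane et al., 2022).

Two statistical questions remain. The first is to close the $\sqrt d$ gap in the homogeneous model. The second is to combine Theorems 3 and 4. Residual rank is measured jointly over all steps, and we do not know how to handle step-dependent parameters when the features are unknown.

## A Technical Lemmas

**Lemma 7 (Pinelis, 1994).** *Let $Y_1,\dots,Y_n$ be martingale differences in a Euclidean space with $\|Y_i\|\le1$. For $v,\iota>0$,*

$$\Pr\Big[\Big\|\sum_iY_i\Big\|>\sqrt{2v\iota}+\tfrac23\iota\ \text{ and }\ \sum_i\mathbb E_{i-1}\|Y_i\|^2\le v\Big]\le2e^{-\iota}.$$

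This is the Bernstein form of Theorem 3.4 in that paper, applied to the martingale stopped before its predictable variation exceeds $v$.

**Lemma 8 (Khas'minskii's lemma).** *Let $x_1,\dots,x_n\ge0$ be adapted to $(\mathcal G_i)$, with $\mathbb E[\sum_{u\ge i}x_u\mid\mathcal G_i]\le\kappa$ for all $i$. Then $\mathbb E\exp\big(\sum_ix_i/(2\kappa)\big)\le2$.*

*Proof.* We have $(\sum_ix_i)^p\le p!\sum_{i_1\le\dots\le i_p}x_{i_1}\cdots x_{i_p}$. Conditioning on $\mathcal G_{i_{p-1}}$ removes the last index at the cost of a factor $\kappa$. Repeating gives $\mathbb E(\sum_ix_i)^p\le p!\kappa^p$. Now sum the exponential series. ∎

**Lemma 9 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** *A finite set of vectors spanning at most $d$ dimensions has a subset of size at most $d$ of which every vector in the set is a linear combination with coefficients in $[-1,1]$.*

The next lemma is the usual elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

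**Lemma 10.** *Let $(a_{ji})$ be a $J\times J$ matrix of rank at most $d$ with $|a_{ji}|\le C$. Suppose $a_{jj}\ge1$ for all $j$, and $|a_{ji}|\le1/\sqrt{2J}$ whenever $j<i$. Then $J\le d\log_2(1+2dJC^2)$.*

*Proof.* Applying Lemma 9 to the columns gives $a_{ji}=\langle x_j,w_i\rangle$ with $x_j\in[-C,C]^d$ and $w_i\in[-1,1]^d$. Let $U_i=\mathbf I/(2d)+\sum_{j<i}x_jx_j^\top$. Then $w_i^\top U_iw_i\le1$, so Cauchy–Schwarz gives $x_i^\top U_i^{-1}x_i\ge1$. Hence $\det U_{i+1}\ge2\det U_i$. By the AM–GM inequality,

$$2^J\le\det U_{J+1}/\det U_1\le(1+2dJC^2)^d.\qquad∎$$

## B Proof of Lemma 1

We use two facts about matrices $0\prec U\preceq V$. First, $V^{-1/2}U^{1/2}$ has operator norm at most $1$. Second, let $S$ be either $V^{-1/2}UV^{-1/2}$ or $U^{1/2}V^{-1}U^{1/2}$. Its eigenvalues lie in $(0,1]$, where $(1-x)^2\le1-x\le\log(1/x)$. Thus

$$\|\mathbf I-S\|_F^2\le\operatorname{tr}(\mathbf I-S)\le\log\frac{\det V}{\det U}. \tag{4}$$

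**Step 1: the size of the tests.** Let $g_k=\log(\det M_{k+1}/\det M_k)$, so that $\sum_kg_k\le\Gamma$. Call $k$ *exceptional* if the indicator in (1) equals $1$. Then $g_k>1$ for exceptional $k$, and $g_k\le1$ otherwise. For dyadic $I$, put

$$M_I^-=M_{\min I},\qquad M_I^+=M_{\max I+1},\qquad X_I=\sum_{k\in I}X_k,\qquad u_I=\|A_I(M_I^+)^{-1/2}\|_F.$$

By (4), $\operatorname{tr}\big(M_{k+1}^{-1}(M_{k+1}-M_k)\big)\le g_k$. Substituting (1) gives

$$\sum_{I:\max I=k}u_I^2\le\lambda g_k\ \text{ for all }k,\qquad Du_{\{k\}}^2\le\lambda g_k\ \text{ for exceptional }k. \tag{5}$$

For a matrix $E$, define $|E|_I=\|(M_I^+)^{1/2}E(M_I^-)^{-1/2}\|_F$. Since $X_I=(M_I^-)^{-1/2}A_I$, cyclicity of the trace and Cauchy–Schwarz give

$$|\operatorname{tr}(EX_I)|\le|E|_I\,u_I. \tag{6}$$

**Step 2: decomposition along the tree.** Let $C_I=(M_I^+)^{-1}M_I^-$. By the first fact, $|C_I|_I^2\le D$. Set $E_{[K]}=C_{[K]}$, and set $E_I=C_I-C_{I'}$ when $I$ has parent $I'$ in the dyadic tree. Then $\sum_{I\ni k}E_I=C_{\{k\}}$, so

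$$\sum_k\operatorname{tr}X_k=\sum_I\operatorname{tr}(E_IX_I)+\sum_k\operatorname{tr}\big((\mathbf I-C_{\{k\}})X_k\big). \tag{7}$$

Consider a parent with left child $I_1$ and right child $I_2$. Write $U=M_{I_1}^-$, $V=M_{I_1}^+=M_{I_2}^-$ and $Z=M_{I_2}^+$, so that $U\preceq V\preceq Z$. Then $E_{I_1}=(V^{-1}-Z^{-1})U$ and $E_{I_2}=Z^{-1}(V-U)$. The two facts give

$$
\begin{aligned}
|E_{I_1}|_{I_1}^2&=\big\|(\mathbf I-V^{1/2}Z^{-1}V^{1/2})\,V^{-1/2}U^{1/2}\big\|_F^2\le\log\frac{\det Z}{\det V},\\
|E_{I_2}|_{I_2}^2&=\big\|Z^{-1/2}V^{1/2}\,(\mathbf I-V^{-1/2}UV^{-1/2})\big\|_F^2\le\log\frac{\det V}{\det U}.
\end{aligned}
$$

Each of the $L-1$ levels below the root therefore contributes at most $\Gamma$ to $\sum_I|E_I|_I^2$. The root contributes at most $D\le\Gamma$. By (5), (6) and Cauchy–Schwarz, the first sum on the right of (7) is at most $\sqrt{L\Gamma}\sqrt{\lambda\Gamma}$.

**Step 3: the leaves.** Fix $k$ and write $U=M_k$, $V=M_{k+1}$. If $k$ is not exceptional, then $V\preceq eU$, because the eigenvalues of $U^{-1}V$ are at least $1$ and their product is at most $e$. Hence

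$$|\mathbf I-C_{\{k\}}|_{\{k\}}=\big\|(\mathbf I-V^{-1/2}UV^{-1/2})\,V^{1/2}U^{-1/2}\big\|_F\le\sqrt{eg_k}.$$

By (5) and (6), the $k$-th term of the last sum in (7) is at most $\sqrt{e\lambda}\,g_k$. If $k$ is exceptional, that term is at most

$$\operatorname{tr}X_k+|C_{\{k\}}|_{\{k\}}u_{\{k\}}\le1+\sqrt{\lambda g_k}\le2\sqrt\lambda\,g_k.$$

So the last sum is at most $2\sqrt\lambda\,\Gamma$. Adding the two bounds proves the lemma. ∎

## C Missing Proofs in Section 4

### C.1 Variance within a Block

**Lemma 11 (cf. Zhang et al., 2024).** *In the homogeneous model, $\|V_h^*-V_{h+1}^*\|_\infty\le d/(H+1-h)$ for all $h\in[H]$.*

*Proof.* Let $\omega_h=V_h^*-V_{h+1}^*$. The same Bellman operator acts at every step, and it is monotone and nonexpansive. Since $\omega_H\ge0$, every $\omega_h$ is nonnegative, and $\|\omega_h\|_\infty$ is nondecreasing in $h$.

Each $\omega_h$ is linear in $\psi$. Lemma 9 gives a set $S_0$ of at most $d$ states with $\|\omega_h\|_\infty\le\sum_{s\in S_0}\omega_h(s)$ for all $h$. Therefore

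$$(H+1-h)\|\omega_h\|_\infty\le\sum_{u=h}^H\|\omega_u\|_\infty\le\sum_{s\in S_0}V_h^*(s)\le d.\qquad∎$$

Let $(\xi_h^*)_h$ encode the true parameters. Let $\mathbb E_{k,h}$ denote expectation given the history up to and including $(s_h^k,a_h^k)$.

**Lemma 12.** *Fix a block $b$ and $h'\in b$. For $h\in b$, let $\varepsilon_{k,h}=\langle z_h^k,\xi_{h'}^*\rangle$ and $\sigma_{k,h}^2=\mathbb E_{k,h}\varepsilon_{k,h}^2$. Then*

$$|\varepsilon_{k,h}|\le1,\qquad\mathbb E_{k,h}\varepsilon_{k,h}=0,\qquad\mathbb E_{k,h}\sum_{u\in b,\,u\ge h}\sigma_{k,u}^2\le\kappa.$$

*Proof.* We drop the index $k$. Let $t=h$ in the shared model and $t=h'$ in the homogeneous model. In the latter, $\{H\}$ is a block by itself, so the convention $\psi_{H+1}=0$ affects no other step. In both models $P_h=P_t$ and

$$\varepsilon_h=Q_t^*(s_h,a_h)-y,\qquad y=r_h+V_{t+1}^*(s_{h+1})\in[0,1].$$

The Bellman equation gives the first two claims. Since $y\ge V_{t+1}^*(s_{h+1})$ and $Q_t^*\le V_t^*\le1$,

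$$\sigma_h^2=\mathbb E_h(1-y)^2-\big(1-Q_t^*(s_h,a_h)\big)^2\le\mathbb E_h\big(1-V_{t+1}^*(s_{h+1})\big)^2-\big(1-V_t^*(s_h)\big)^2.$$

In the shared model, the right side telescopes in expectation to at most $1$. In the homogeneous model, replace $V_{h'}^*$ by $V_{h'+1}^*$ in the last term, after which it telescopes as well. By Lemma 11, the replacement costs at most $2d/(H+1-h')$ per step. The block has at most $H+1-h'$ steps, so the total is at most $1+2d$. ∎

### C.2 Optimism

**Lemma 13.** *For every block, $\log(\det M_{K+1}^b/\det M_1^b)\le\Gamma$ always holds. With probability at least $1-\delta/2$, the true hypothesis belongs to every $\Theta_k$.*

*Proof.* Fix a block and omit its superscript. For $k\in I$ we have $M_{\min I}\preceq M_k$, so the weights in (2) have norm at most $1$. Hence $\|A_I\|_F\le\sqrt3H|I|$. Since $\sum_I|I|=KL$,

$$\operatorname{tr}(M_{K+1}-M_1)\le3H^2K(KL+D)/\lambda\le3H^2K.$$

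Thus $M_{K+1}\preceq(1+27W^2H^2K)M_1$, which proves the first claim. In particular, at most $\Gamma$ episodes are exceptional for this block.

Now fix $h'\in b$ and a dyadic interval $I$. Apply Lemmas 8 and 12 conditionally in each episode of $I$. Markov's inequality then gives

$$\Pr\Big[\sum_{k\in I}\sum_{h\in b}\sigma_{k,h}^2>2\kappa(|I|+\iota)\Big]\le2^{|I|}e^{-|I|-\iota}\le e^{-\iota}.$$

The weights in (2) are determined before the transitions of episode $k$. By Lemma 7, with probability at least $1-3e^{-\iota}$,

$$\|A_I\xi_{h'}^*\|^2\le8\kappa(|I|+\iota)\iota+\iota^2\le17\kappa\iota^2|I|.$$

There are fewer than $2HK$ pairs $(h',I)$ over all blocks, so these bounds hold together with probability at least $1-\delta/2$. On that event, (1) gives for every $k$

$$(\xi_{h'}^*)^\top M_k\xi_{h'}^*\le\frac13+\frac{17\kappa\iota^2(KL+D\Gamma)}\lambda=\frac13+\frac{17}{26}<1.\qquad∎$$

### C.3 Proof of Theorem 3

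Work on the event of Lemma 13. Let $V_h^k$ be the value function of the hypothesis used in episode $k$, and let $R_k$ be the return. Since the actions are greedy,

$$\langle z_h^k,\xi_h^k\rangle=V_h^k(s_h^k)-r_h^k-V_{h+1}^k(s_{h+1}^k).$$

Blocks are intervals, so this telescopes to give $\operatorname{tr}X_k^b\le1$. Together with optimism, it also gives

$$\sum_b\operatorname{tr}X_k^b=V_1^k(s_1^k)-R_k\ge V_1^*(s_1^k)-R_k.$$

Apply Lemma 1 to each of the at most $1+\log_2H$ blocks. Apply Azuma's inequality to $\sum_k\big(R_k-V_1^{\pi^k}(s_1^k)\big)$. With probability at least $1-\delta$,

$$\mathfrak R^K\le3(1+\log_2H)\,\Gamma\sqrt{\lambda L}+\sqrt{2K\log(2/\delta)}=\widetilde O\big(d\sqrt{\kappa(K+d^2)}\big).$$

For $K\ge d^2$, this is $\widetilde O(d\sqrt{\kappa K})$. For $K<d^2$, we have $\mathfrak R^K\le K\le d\sqrt K$. Substituting the two values of $\kappa$ completes the proof. ∎

## D Missing Proofs in Section 5

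Stopping times in this appendix take values in $[H+1]$, and the information at time $h$ includes $(s_h,a_h)$. The sum $e_h^g+\Delta_h^g$ is the conditional mean of $V_h^g(s_h)-r_h-V_{h+1}^g(s_{h+1})$. So for any policy and any stopping times $\sigma\le\sigma'$,

$$\mathbb E\sum_{\sigma\le h<\sigma'}(e_h^g+\Delta_h^g)=\mathbb E\Big[V_\sigma^g(s_\sigma)-V_{\sigma'}^g(s_{\sigma'})-\sum_{\sigma\le h<\sigma'}r_h\Big]. \tag{8}$$

In particular,

$$\mathbb E\sum_{h=1}^He_h^g=\mathbb E[v_g-R-G_g]. \tag{9}$$

For $g=Q^*$ the left side vanishes, and (9) is the performance difference identity (Kakade and Langford, 2002).

### D.1 Proof of Lemma 6

Let $\mathcal H=\{g\in\mathcal F:\Pr(G_g>B)\le\eta\}$, which we may assume is nonempty. It is compact, because $g\mapsto\Pr(G_g>B)$ is lower semicontinuous.

Write $G_g^{<\sigma}=\sum_{h<\sigma}\Delta_h^g$. Let $t_g$ be the first $h$ with $\sum_{u\le h}\Delta_u^g>B$, or $H+1$ if there is none. Then $G_g^{<t_g}\le B$, and $\Pr(t_g\le H)\le\eta$ for $g\in\mathcal H$.

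**A greedy stopping time.** Start from $\sigma_0=H+1$. Given $\sigma_i$, let $g_i\in\mathcal H$ attain

$$x_i=\max_{g\in\mathcal H}\mathbb E\,(G_g^{<\sigma_i}-B)^+,$$

and set $\sigma_{i+1}=\min\{\sigma_i,t_{g_i}\}$. The sequence $(x_i)$ is nonincreasing, $x_0\le H$, and $\Pr(\sigma_{i+1}<\sigma_i)\le\eta$. Define

$$a_i(g)=\mathbb E\sum_{\sigma_{i+1}\le h<\sigma_i}\Delta_h^g\ \ge0,\qquad b_i(g)=-\mathbb E\sum_{\sigma_{i+1}\le h<\sigma_i}e_h^g.$$

Then $b_i\in\mathcal L$, and (8) gives $|a_i(g)-b_i(g)|\le2\eta$. Since $G_{g_i}^{<\sigma_{i+1}}\le B$, we also have $a_i(g_i)\ge x_i$.

**The excess halves every $2d$ rounds.** Fix $m\ge0$ and let $T=\{m,\dots,m+2d-1\}$. For $g\in\mathcal H$,

$$\sum_{i\in T}a_i(g)\le\mathbb E\big[G_g^{<\sigma_m}\,\mathbb I\{\sigma_{m+2d}<\sigma_m\}\big]\le x_m+2dB\eta.$$

Consider the matrix $(b_i(g_j))_{i,j\in T}$. It has rank at most $d$. Its absolute column sums, and hence its spectral radius, are at most $x_m+2d(B+2)\eta$. Its trace is at least $2d(x_{m+2d}-2\eta)$. The trace of a matrix is at most its rank times its spectral radius, so

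$$x_{m+2d}\le\tfrac12x_m+d(B+2)\eta+2\eta\le\tfrac12x_m+5Bd\eta.$$

Let $p=\lceil\log_2(2KH)\rceil$ and $\sigma=\sigma_{2dp}$. Using $\eta\ge1/K$, we obtain

$$x_{2dp}\le2^{-p}H+10Bd\eta\le11Bd\eta,\qquad\Pr(\sigma\le H)\le2dp\eta.$$

**The linear approximation.** Put $\ell(g)=\mathbb E\sum_{h<\sigma}e_h^g$. Then $\ell\in\mathcal L$ and $|\ell|\le2H$. By (8),

$$\ell(g)=\mathbb E\Big[v_g-V_\sigma^g(s_\sigma)-\sum_{h<\sigma}r_h-\min\{G_g^{<\sigma},B\}\Big]-\mathbb E(G_g^{<\sigma}-B)^+.$$

The expression in brackets equals $v_g-R-\min\{G_g,B\}$ when $\sigma=H+1$. Otherwise the two differ by at most $B+1$. For $g\in\mathcal H$, the total error is therefore at most $2dp(B+1)\eta+11Bd\eta\le15Bdp\eta$. ∎

### D.2 Proof of Theorem 4

In case (b), redefine $\mathcal L$ as the span of the functions $g\mapsto\mathbb E_{\pi_f}\sum_he_h^g$ for $f\in\mathcal F$. In both cases $\dim\mathcal L\le d$. Write $\bar G_g=\min\{G_g,B\}$. For each $f\in\mathcal F$ and $\eta\ge1/K$, there is $\ell\in\mathcal L$ with $|\ell|\le2H$ such that

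$$\big|\ell(g)-\mathbb E_{\pi_f}[v_g-R-\bar G_g]\big|\le\rho\eta\qquad\text{whenever }\Pr\nolimits_{\pi_f}(G_g>B)\le\eta. \tag{10}$$

In case (a), this is Lemma 6. In case (b), it follows from (9) and $G_g\le H$.

**The good event.** Let $\mathcal C$ be the cover of size $N$. At the start of each phase, imagine drawing $K$ independent trajectories from its policy, of which the algorithm sees a prefix. We claim that, with probability at least $1-\delta$, the following hold for every phase and every $n\le K$. All sums are over $k\le n$.

1. $|\sum_k(R_k-\mathbb ER)|\le\sqrt{n\iota}$.
2. $Q^*$ satisfies (3).
3. If $g\in\mathcal C$ and $\max_{k\le n}G_g(\tau_k)\le B-1$, then $\Pr(G_g>B-1)\le\nu/n$.
4. If $g\in\mathcal C$, then $|\sum_k\bar G_g(\tau_k)-n\mathbb E\bar G_g|\le\gamma n\mathbb E\bar G_g+B\nu/\gamma$.

Fix a phase and $n$, and condition on the earlier phases. Item 1 fails with probability at most $2e^{-\iota}$ by Hoeffding's inequality. Item 3 fails with probability at most $Ne^{-\nu}=e^{-\iota}$.

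For item 4, note that $\operatorname{Var}(\bar G_g)\le B\,\mathbb E\bar G_g$. Lemma 7 bounds the deviation by $\sqrt{2Bn\nu\,\mathbb E\bar G_g}+B\nu$ for all $g\in\mathcal C$, except with probability $2e^{-\iota}$. The stated form follows from AM–GM and $\gamma\le1/2$.

For item 2, write $G^*=G_{Q^*}$. By the performance difference identity from step $h$, the expected sum of the remaining gaps of $Q^*$ is at most $V_h^*(s_h)\le1$. Lemma 8 gives $\Pr(G^*>x)\le2e^{-x/2}$. Hence

$$\Pr\big(G^*(\tau_n)>B-2\big)\le2e^{-\iota},\qquad\mathbb E\big(G^*-(B-2)\big)^+\le4e^{-\iota}\le1/K.$$

The variable $R+\min\{G^*,B-2\}$ lies in $[0,B-1]$, and by (9) its mean is within $1/K$ of $v_{Q^*}$. By Hoeffding's inequality, its sum over $n$ trajectories is within $(B-1)\sqrt{n\iota}+1\le B\sqrt{n\iota}$ of $nv_{Q^*}$, except with probability $2e^{-\iota}$. Excluding these two failures for all $n$ gives item 2.

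The failure probabilities total at most $9K^2e^{-\iota}=\delta$. We work on the good event from now on. In particular, $Q^*\in\mathcal F_j$ for all $j$.

**What a completed phase certifies.** Let phase $j$ be completed after $n=n_j$ episodes, and write $\beta_j=\beta(n_j)$. Since $\beta$ is increasing, the stopping rule gives

$$\beta_j\le\sum_k(v_{f_j}-R_k)\le\beta_j+1. \tag{11}$$

Let $g\in\mathcal F_{j+1}$. Since $v_g\le v_{f_j}$, (3) and (11) imply

$$\sum_kG_g(\tau_k)\le\beta_j+1+B\sqrt{n\iota}\le2\beta_j.$$

The nearest $g'\in\mathcal C$ satisfies $|G_g-G_{g'}|\le1/K$ on every trajectory. Item 3 therefore gives $\Pr(G_g>B)\le\nu/n$.

Let $y=|\sum_kG_g(\tau_k)-n\mathbb E\bar G_g|$. On the sample, $G_g=\bar G_g$. So item 4 for $g'$ gives

$$y\le\gamma n\mathbb E\bar G_g+B\nu/\gamma+3\le\gamma(2\beta_j+y)+2B\nu/\gamma,$$

and hence $y\le4\gamma\beta_j+4B\nu/\gamma$.

Take $\ell_j$ from (10) with $f=f_j$ and $\eta=\nu/n$. Combining (3), item 1 and the bound on $y$,

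$$n_j|\ell_j(g)|\le(B+1)\sqrt{n_j\iota}+4\gamma\beta_j+4B\nu/\gamma+\rho\nu\le5\gamma\beta_j\qquad\text{for all }g\in\mathcal F_{j+1}. \tag{12}$$

Under $\pi_{f_j}$ we have $G_{f_j}=0$, so (10) also applies to $g=f_j$. With (11) and item 1, it gives

$$n_j\ell_j(f_j)\ge\beta_j-\sqrt{n_j\iota}-\rho\nu\ge\beta_j/2. \tag{13}$$

**The number of phases.** Suppose that $J$ phases are completed, so that $J\le K$. The $J\times J$ matrix $a_{ji}=2n_j\ell_j(f_i)/\beta_j$ has rank at most $d$ and entries bounded by $4KH$. Its diagonal entries are at least $1$ by (13). For $j<i$, (12) gives $|a_{ji}|\le10\gamma=1/\sqrt{2J}$.

Lemma 10 now gives $J\le d\log_2(1+32dK^3H^2)$, contradicting the definition of $J$. So there are at most $J$ phases, including a possibly unfinished one.

**Bounding the regret.** The upper bound in (11) also holds for an unfinished phase. By optimism and item 1, phase $j$ has regret at most $\beta(n_j)+1+\sqrt{n_j\iota}\le2\beta(n_j)$. Since $\sum_jn_j=K$,

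$$\mathfrak R^K\le\frac2\gamma\Big(2B\sqrt{JK\iota}+J(4B/\gamma+\rho)\nu\Big)=\widetilde O\big(d\sqrt K+(d^2+d^{1.5}\rho)\log(2N)\big).$$

Taking $\rho=H$ proves (b).

For (a), backward induction on $h$ gives $\|g-g'\|_\infty\le H\|e^g-e^{g'}\|_\infty$. The residuals lie in a ball of radius $2$ in a normed space of dimension at most $d$. A maximal $1/(2KH^2)$-separated set of residuals thus shows that $N\le(1+8KH^2)^d$. Both $\log N$ and $\rho$ are $\widetilde O(d)$, which proves (a). ∎

### D.3 Proof of Theorem 5

**Construction.** Let $q=1/(H+m)$, and let the labels $i,j,t$ range over $\{0,1\}^m$. With $\operatorname{dist}$ the Hamming distance, put

$$c(t,j)=\operatorname{dist}(t,j)-1+\mathbb I\{t=j\}\in[0,m].$$

The actions are $0$ and $1$, and ties go to $0$. The states are the nodes of a binary tree of depth $m$ rooted at $s_1$, states $x_t$ and $y_{t,j}$, and two states $\mathsf{win}$ and $\mathsf{end}$. Let $\mathsf{exit}_i(t)$ be $\mathsf{win}$ if $t=i$ and $\mathsf{end}$ otherwise.

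The MDP $\mathcal M_i$ is defined as follows. Rewards are zero unless stated.

- At an internal node of the tree, the action selects a child.
- Leaf $t$ moves to $\mathsf{exit}_i(t)$, $x_t$ and $y_{t,i}$ with probabilities $q$, $(H-1)q$ and $mq$, respectively.
- State $x_t$ moves to $\mathsf{exit}_i(t)$ with probability $1/H$, and otherwise stays.
- State $y_{t,i}$ moves to $\mathsf{end}$ with probability $1/H$, and otherwise stays.
- At $y_{t,j}$ with $j\ne i$, action $a$ pays $a\,c(t,i)/m$ and leads to $\mathsf{end}$.
- State $\mathsf{win}$ pays $1$ and leads to $\mathsf{end}$, which is absorbing.

Each $\mathcal M_i$ is time-homogeneous and satisfies Assumption 2. Let $f^i$ and $V^i$ be its optimal value functions, and let $\mathcal F=\{f^i\}_i$.

**Rank.** Let $\mathcal M_i$ be the true MDP. The policy $\pi_{f^t}$ walks to leaf $t$. At $y_{t,i}$ it takes action $0$, because $f^t$ gives both actions value $0$ there.

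The residual of $f^i$ vanishes. For $j\ne i$, the residual of $f^j$ is the backup of $V_{h+1}^j$ in $\mathcal M_j$ minus its backup in $\mathcal M_i$. The rewards of the two MDPs agree on all pairs visited by $\pi_{f^t}$. So on these pairs the residual vanishes at step $H$, at internal nodes, and at $\mathsf{win}$ and $\mathsf{end}$. For $h<H$,

$$V_{h+1}^j(\mathsf{win})=1,\qquad V_{h+1}^j(\mathsf{end})=V_{h+1}^j(y_{t,j})=0,\qquad V_{h+1}^j(y_{t,i})=c(t,j)/m.$$

Put $\chi=\mathbb I\{t=j\}-\mathbb I\{t=i\}$. The remaining residuals are as follows.

| State | Steps | Probability under $\pi_{f^t}$ | Residual of $f^j$ |
|---|---|---|---|
| leaf $t$ | $h=m+1$ | $1$ | $q(\chi-c(t,j))$ |
| $x_t$ | $m+2\le h<H$ | $(H-1)q(1-1/H)^{h-m-2}$ | $\chi/H$ |
| $y_{t,i}$ | $m+2\le h<H$ | $mq(1-1/H)^{h-m-2}$ | $-(1-1/H)\,c(t,j)/m$ |

Consequently, for $m+1\le h<H$ and $j\ne i$,

$$\mathbb E_{\pi_{f^t}}e_h^{f^j}=q(1-1/H)^{h-m-1}\big(1-\mathbb I\{t=i\}-\operatorname{dist}(t,j)\big).$$

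For fixed $t$, the Hamming distance is affine in $j$. Define $w_j=(1,j)\in\mathbb R^{m+1}$ for $j\ne i$, and $w_i=0$. For every $h$ and $t$, the expected residual of $f^j$ is then a linear function of $w_j$. The vectors $w_j$ do not depend on $h$, so both ranks are at most $m+1$.

**Regret.** For $H\ge16$ we have $(H-1)q\ge1/2$ and $H-m-2\ge H/2$. The optimal value is therefore at least

$$(H-1)q\big(1-(1-1/H)^{H-m-2}\big)\ge\tfrac12(1-e^{-1/2})\ge\tfrac16.$$

An episode that visits a leaf other than $i$ earns nothing.

Draw $i$ uniformly, and let $n=\min\{K,\lfloor H/(4m)\rfloor\}$. Consider a reference run of $n$ episodes in which every exit leads to $\mathsf{end}$, stopped if a $y$-state is entered. This run is independent of $i$. It can be coupled to agree with the run in $\mathcal M_i$ until leaf $i$ is visited or a $y$-state is entered.

The reference run visits at most $n$ leaves. So the probability that either event occurs is at most $n2^{-m}+nmq\le1/2$. With probability at least $1/2$, the first $n$ episodes in $\mathcal M_i$ therefore all miss leaf $i$. The expected regret, averaged over $i$, is at least $n/12$, and some $i$ attains this bound. ∎
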